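\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\egen}{\epsilon_{\rm gen}}
\newcommand{\eopt}{\epsilon_{\rm opt}}
\newcommand{\beopt}{\bar\epsilon_{\rm opt}}
\newcommand{\etraj}{\epsilon_{\rm traj}}
\newcommand{\estat}{\epsilon_{\rm stat}}

\title{Convex SGD: Sharp Generalization\\ Without Early Stopping or Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
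\maketitle

\begin{abstract}
We study projected stochastic gradient descent on $n$ samples of a smooth convex loss over a compact convex subset of $\R^d$. We prove that the generalization error of its iterates, averaged over time, is $O(1/\sqrt n+d/n)$ for every number of iterations and every sequence of step-sizes bounded by the inverse smoothness constant. The bound has no optimization term, so it covers constant step-sizes, for which the method need not converge. For the running average of the iterates we prove the bound $O(1/\sqrt n+d/n+\sqrt{\eopt d/n})$, where $\eopt$ is the optimization error. These results improve the bound of Hendrickx and Olshevsky, which is an optimization term plus $O(\sqrt{d/n})$. They contain no logarithmic factors, and we show that each of their terms is necessary. In particular, averaging the iterates can raise the generalization error to order $\sqrt{d/n}$.
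\end{abstract}

\noindent\textbf{Keywords:} Stochastic Gradient Descent, Generalization, Stochastic Convex Optimization

\section{Introduction}

Models are commonly trained by running Stochastic Gradient Descent (SGD) for many passes over the same data, often with a step-size that does not tend to zero. We would like to know how far apart the training loss and the test loss can drift in such a run.

Let $S=(z_1,\ldots,z_n)$ be an i.i.d.\ sample from a distribution $\D$, and let $f(w;z)$ be a loss that is smooth and convex in $w\in\R^d$. The empirical loss, the true loss and the gap between them are
\[
\ell_S(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad F(w)=E_{z\sim\D}f(w;z),\qquad \Gamma(w)=F(w)-\ell_S(w).
\]
For Lipschitz losses, \citet{hardt} bounded the expected gap of SGD with step-sizes $\alpha_t$ by a multiple of $\frac1n\sum_{t\le T}\alpha_t$, which diverges with the number of iterations $T$ for all the usual schedules. \citet{ho} showed that this divergence does not occur on a compact domain. Suppressing problem constants, their main theorem says that a running average $\widehat w_T$ of the iterates satisfies
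\begin{equation}\label{eq:old}
E\,\Gamma(\widehat w_T)\le\beopt(T,n)+O\big(\sqrt{d/n}\big),
\end{equation}
where $\beopt$ is the classical bound on the optimization error. They left open whether $\sqrt{d/n}$ is the right scaling, pointing out that better bounds for empirical minimizers need not carry over to the whole trajectory of SGD. This leads to the question of the present paper: \emph{how large can the generalization error be along an arbitrarily long trajectory, including one that never approaches an empirical minimizer?}

\bigskip
\noindent\textbf{The convergence assumption.}
The first term of Eq.~\eqref{eq:old} vanishes as $T\to\infty$ when
\begin{equation}\label{eq:steps}
\sum_{t=0}^\infty\alpha_t=\infty,\qquad \frac{\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}\to0 .
\end{equation}
With a constant step-size $\alpha$ and gradient noise of variance $\sigma^2$, however, it stays above $\alpha\sigma^2$, whatever the values of $n$ and $T$. The iterates may indeed wander forever through points of large empirical loss, so results about approximate minimizers cannot help. One can fall back on uniform convergence, but in general this requires $d/\epsilon^2$ samples for accuracy $\epsilon$ \citep{feldman}, which is again the rate $\sqrt{d/n}$.

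\medskip
\noindent\textbf{Problem Statement.}
We look for a bound on the generalization error that involves neither $T$, nor the step-sizes, nor the optimization error, and whose dependence on $d$, $n$ and the problem constants is optimal. We also ask which outputs of SGD obey such a bound: a typical iterate, the last iterate, or the running average.

\subsection{Literature Review}

Most analyses of multi-pass SGD use algorithmic stability \citep{be}. The bound of \citet{hardt} was refined by \citet{leiying}, who replaced the Lipschitz constant by quantities measured along the trajectory. Without strong convexity these bounds grow with $T$, and \citet{ztz} showed that the excess risk does grow for unconstrained problems. On a bounded domain, \citet{at} proved that the privacy loss of SGD with injected Gaussian noise stops growing after a burn-in period. Their bounds rely on the injected noise, which is absent here.

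A second line of work concerns empirical minimizers. For nonnegative smooth convex losses, \citet{zyj} bounded the excess risk of an exact minimizer by $O(d\log n/n+\sqrt{\min F/n})$. For Lipschitz convex losses, \citet{cly} showed that $O(d\log(1/\epsilon)/\epsilon+1/\epsilon^2)$ samples suffice for all $\epsilon$-approximate minimizers to have excess risk $O(\epsilon)$. To our knowledge these are the best available bounds of their kind. Both lose a logarithm, and they apply to SGD only once it has nearly converged.

On the side of lower bounds, \citet{feldman} used error-correcting codes to show that some empirical minimizers need $\Omega(d/\epsilon)$ samples, and that a linear dependence on $d$ persists for smooth losses. \citet{livni} showed that gradient descent on non-smooth losses can be as bad as the worst minimizer. Recently, \citet{burla} constructed a non-smooth problem with $d=O(n)$ in which the empirical minimizer is unique and overfits, and deduced that long runs of gradient descent overfit as well. They raised the smooth case as a further challenge.

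\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|m{4.3cm}||m{4.9cm}|m{5.6cm}|}
\hline
\textbf{Work}&\textbf{Order of the Bound}&\textbf{Quantity Bounded}\\ \hline
\citet{hardt}&$\frac1n\sum_{t\le T}\alpha_t$&gap of any iterate\\ \hline
\citet{zyj}&$1/\sqrt n+d\log n/n$&excess risk of exact minimizers\\ \hline
\citet{cly}&$1/\sqrt n+d\log n/n+\eopt$&excess risk of approximate minimizers\\ \hline
\citet{ho}&$\sqrt{d/n}+\beopt$&gap of the running average\\ \hline
Theorem~\ref{thm:main}(a)&$1/\sqrt n+d/n+\sqrt{\eopt d/n}$&gap of the running average\\ \hline
Theorem~\ref{thm:main}(b)&$1/\sqrt n+d/n$&gap of the iterates, averaged in time\\ \hline
\end{tabular}
\caption{Bounds for convex losses without strong convexity, with problem constants suppressed. Here $\eopt$ is the optimization error and $\beopt$ is the classical upper bound on it.}
\label{tab:comparison}
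\end{table}

\subsection{Our Contribution}

\emph{Our main result is that the generalization error along the trajectory of projected SGD is $O(1/\sqrt n+d/n)$, for any number of iterations and without the conditions of Eq.~\eqref{eq:steps}.} We also sharpen Eq.~\eqref{eq:old} in its original setting. Table~\ref{tab:comparison} compares both bounds with earlier ones.

The trajectory bound comes from a coupling. We cut time into windows. In each window we compare SGD with an auxiliary process that is restarted from a fixed point, follows the batches of SGD when the step is large, and follows the true gradient when the step is small. This process generalizes because it is short. It need not come close to SGD in distance, but we show that the losses are almost affine on the segment joining the two. That property is expressed by a nonnegative quantity, so it passes from the sample to the distribution at the fast rate $d/n$.

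Several ingredients are borrowed. Splitting the loss into a linear part and a nonnegative Bregman divergence is the approach of \citet{cly}; a related splitting of gradients appears in \citet{zyj}. Forgetting the past at the price of the diameter of the domain is an idea of \citet{at}, and \citet{als} compared gradient descent with descent on the true loss. Our stability estimates for the auxiliary process are in the style of \citet{hardt} and \citet{leiying}.

Section~\ref{sec:lower} shows that the bounds are sharp. The rate $1/\sqrt n+d/n$ is attained under every schedule satisfying Eq.~\eqref{eq:steps}. On the other hand, the running average of constant step-size SGD can have generalization error of order $\sqrt{d/n}$, and so can an isolated iterate under a suitable schedule. This answers the question of \citet{ho}: the dimension enters through $d/n$ for convergent runs and for typical iterates of all runs, while $\sqrt{d/n}$ does occur for the running average of a run that does not converge.

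\section{Our Main Result}

We state the main theorem and prove it, apart from one concentration lemma that is the subject of Section~\ref{sec:conc}. Throughout, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $[a]_+=\max\{a,0\}$.

\subsection{Problem Settings and Statement}

We take the loss to be measurable and integrable in $z$, and work under the assumption of \citet{ho}.

\begin{assumption}\label{ass}
The set $\W\subset\R^d$ is compact, convex and contained in a Euclidean ball of radius $R$. For every $z$, the function $f(\cdot;z)$ is convex on $\W$ and $L$-smooth there, meaning that its gradient is $L$-Lipschitz. At a minimizer $w^*$ of $F$ over $\W$,
\[
E_z\|\nabla f(w^*;z)-\nabla F(w^*)\|^2\le(\sigma^*)^2 .
\]
\end{assumption}

The last condition is the form in which the variance bound is used in that paper. Projected SGD (PSGD) starts from a fixed $w_0\in\W$ and iterates
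\begin{equation}\label{eq:psgd}
w_{t+1}=P_\W\big(w_t-\alpha_t[\nabla\ell_S(w_t)+\epsilon_t]\big).
\end{equation}
Here $P_\W$ is the Euclidean projection and the step-sizes are deterministic. Conditionally on $S$ and the past, $\epsilon_t$ has mean zero and second moment at most $\sigma^2$. We pay particular attention to noise that comes from sampling the data,
\begin{equation}\label{eq:batch}
w_{t+1}=P_\W\Big(w_t-\frac{\alpha_t}{b_t}\sum_{i\in\B_t}\nabla f(w_t;z_i)\Big).
\end{equation}
The batch $\B_t$ consists of $b_t$ indices drawn uniformly from $\{1,\ldots,n\}$, with or without replacement. The batches are independent of each other and of $S$, and their sizes $b_t\ge1$ are arbitrary deterministic integers. This includes single-sample SGD and full gradient descent.

The running average, its generalization error and its optimization error are
\[
\widehat w_T=\frac{\sum_{t=0}^T\alpha_tw_{t+1}}{\sum_{t=0}^T\alpha_t},\qquad
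\egen(T,n)=E\,\Gamma(\widehat w_T),\qquad
\eopt(T,n)=E\big[\ell_S(\widehat w_T)-\min_\W\ell_S\big].
\]
If $\alpha_t\le1/L$ and $w_S^*$ is an empirical minimizer, the classical analysis of Eq.~\eqref{eq:psgd} \citep[see][Lemma 4]{ho} gives
\[
\eopt(T,n)\le\beopt(T,n):=\frac{E\|w_0-w_S^*\|^2}{2\sum_{t=0}^T\alpha_t}+\sigma^2\frac{\sum_{t=0}^T\alpha_t^2}{\sum_{t=0}^T\alpha_t}.
\]
We measure generalization along the trajectory by
\[
\etraj(T,n)=\frac{\sum_{t=0}^T\alpha_t\,[E\,\Gamma(w_t)]_+}{\sum_{t=0}^T\alpha_t}.
\]
Taking positive parts prevents cancellation between different times. Finally, let
\[
\estat=\frac{\sigma^*R}{\sqrt n}+LR^2\min\Big\{\frac dn,1\Big\}.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $0<\alpha_t\le1/L$ for all $t$. The following hold for all $n\ge1$ and $T\ge0$.

\noindent(a) For either of the iterations \eqref{eq:psgd} and \eqref{eq:batch},
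\begin{equation}\label{eq:maina}
|\egen(T,n)|\lesssim\estat+\sqrt{\eopt(T,n)\,LR^2\min\{d/n,1\}},
\end{equation}
and $EF(\widehat w_T)-F(w^*)\le2\eopt(T,n)+O(\estat)$.

\noindent(b) For the iteration \eqref{eq:batch},
\begin{equation}\label{eq:mainb}
\etraj(T,n)\lesssim\estat .
\end{equation}
\end{theorem}

By the inequality between arithmetic and geometric means, part (a) implies
\[
\egen(T,n)\le\beopt(T,n)+O\Big(\frac{\sigma^*R}{\sqrt n}+LR^2\min\Big\{\frac dn,1\Big\}\Big).
\]
Theorem 2 of \citet{ho} is the same statement with $\sqrt{d/n}$ in place of $\min\{d/n,1\}$. Treating $L,R,\sigma^*$ as constants, the dimension now costs nothing as long as $d\le\sqrt n$.

Part (b) removes the optimization term altogether. It bounds the generalization error of an iterate selected with probability proportional to $\alpha_t$. By Markov's inequality, it also gives $E\,\Gamma(w_t)\lesssim\estat/\delta$ at all times outside a set carrying at most a fraction $\delta$ of the total step-size. The schedule may be constant, cyclic or summable.

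\subsection{Proof of our main result}

We may assume that $\W$ has nonempty interior. Otherwise we pass to its affine hull and keep only the components of the gradients along it; this leaves the iterates and losses unchanged and increases none of $d,L,R,\sigma^*$.

For a smooth convex function $h$ on $\W$, define the nonnegative quantities
\[
D_h(w)=h(w)-h(w^*)-\ip{\nabla h(w^*)}{w-w^*},\qquad Q_h(u,v)=\ip{\nabla h(u)-\nabla h(v)}{u-v}.
\]
Both are linear in $h$. We write $D_S,Q_S$ when $h=\ell_S$, and $Q_J$ when $h$ is the average of $f(\cdot;z_j)$ over a set of indices $J$. Note that
\begin{equation}\label{eq:half}
Q_J\le2Q_S\qquad\text{whenever }|J|\ge n/2 .
\end{equation}
The dimension enters our proof only through the next lemma, which we prove in Section~\ref{sec:conc}.

\begin{lemma}\label{lem:conc}
(i) There is a random variable $\Delta\ge0$ with $E\Delta\lesssim LR^2\min\{d/n,1\}$ such that
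\[
|D_F(w)-D_S(w)|\le\sqrt{\Delta D_F(w)}+\Delta\qquad\text{for all }w\in\W.
\]
(ii) For every fixed $J\subset\{1,\ldots,n\}$ with $|J|\ge n/2$,
\[
E\sup_{u,v\in\W}\big[Q_F(u,v)-2Q_J(u,v)\big]\lesssim LR^2d/n .
\]
\end{lemma}

We begin with two deterministic facts. The first is the Baillon--Haddad inequality, which remains valid for functions defined only on a convex set \citep{pv}, together with its consequences for one gradient step.

\begin{lemma}\label{lem:step}
Let $h$ be convex and $L$-smooth on $\W$, and let $u,v\in\W$. Then
\begin{equation}\label{eq:coco}
\|\nabla h(u)-\nabla h(v)\|^2\le LQ_h(u,v).
\end{equation}
If $0<\alpha\le1/L$, $u^+=P_\W(u-\alpha\nabla h(u))$ and $v^+=P_\W(v-\alpha[\nabla h(v)+e])$, then
\begin{align}
\|u^+-v^+\|&\le\|u-v\|+\alpha\|e\|,\label{eq:nonexp}\\
\|u^+-v^+\|^2+\frac\alpha2Q_h(u,v)&\le\|u-v\|^2+2\alpha\ip e{u-v}+3\alpha^2\|e\|^2.\label{eq:diss}
\end{align}
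\end{lemma}

\begin{proof}
Put $a=\nabla h(u)-\nabla h(v)$. If $u,v$ are interior points and $h$ is twice continuously differentiable, then $a=H(u-v)$, where $H$ is the average Hessian over the segment. Since $0\preceq H\preceq LI$, we have $H^2\preceq LH$, which gives Eq.~\eqref{eq:coco}. Mollifying $h$ near the segment removes the extra regularity assumption, and continuity extends the inequality to the boundary.

As the projection is nonexpansive, $\|u^+-v^+\|\le\|u-v-\alpha a+\alpha e\|$. Eq.~\eqref{eq:coco} gives $\|u-v-\alpha a\|\le\|u-v\|$, and hence Eq.~\eqref{eq:nonexp}. For Eq.~\eqref{eq:diss}, expand the square and use
$\alpha^2\|a-e\|^2\le\frac32\alpha^2\|a\|^2+3\alpha^2\|e\|^2\le\frac32\alpha Q_h(u,v)+3\alpha^2\|e\|^2$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $I=\{t_0,\ldots,t_1\}$ and $A=\sum_{t\in I}\alpha_t$. If nonnegative numbers satisfy $r_{t+1}^2+q_t\le r_t^2+2\alpha_te_tr_t+c_t$ for $t\in I$, then
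\[
\max_{t\in I}r_t^2+\sum_{t\in I}q_t\lesssim r_{t_0}^2+A\sum_{t\in I}\alpha_te_t^2+\sum_{t\in I}c_t .
\]
\end{lemma}

\begin{proof}
Let $r=\max_{t\in I}r_t$, $K=r_{t_0}^2+\sum_tc_t$ and $M=\sum_t\alpha_te_t$. By telescoping, both $r^2$ and $\sum_tq_t$ are at most $K+2Mr\le K+2M^2+r^2/2$. Hence both are at most $2K+4M^2$. Finally, $M^2\le A\sum_t\alpha_te_t^2$.
\end{proof}

\medskip
\noindent\textbf{The auxiliary process.}
From here through Proposition~\ref{prop:window}, we consider the iteration \eqref{eq:batch} on a fixed window $I=\{t_0,\ldots,t_1\}$ such that
\[
A:=\sum_{t\in I}\alpha_t\le\frac{2n}L,\qquad\text{and we set}\qquad V=LR^2+A(\sigma^*)^2 .
\]
All sums and maxima over time are restricted to $I$. Let $p_{t,i}$ be the multiplicity of $i$ in $\B_t$ divided by $b_t$, and let $h_t=\sum_ip_{t,i}f(\cdot;z_i)$ be the loss of the batch. Then $\sum_ip_{t,i}=1$ and $Ep_{t,i}^2\le Ep_{t,i}=1/n$. For fixed vectors $c_1,\ldots,c_n$ with mean $\bar c$, the formula for the variance of a sample mean gives
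\begin{equation}\label{eq:batchvar}
E\Big\|\sum_ip_{t,i}c_i\Big\|^2\le\|\bar c\|^2+\frac1{b_tn}\sum_i\|c_i\|^2 .
\end{equation}

Call a time $t\in I$ \emph{heavy} if $\alpha_t/b_t\ge2A/n$, and \emph{light} otherwise. This classification is deterministic. Define
\[
v_{t_0}=w_0,\qquad
v_{t+1}=\begin{cases}P_\W(v_t-\alpha_t\nabla h_t(v_t))&\text{if $t$ is heavy},\\[2pt]
P_\W(v_t-\alpha_t\nabla F(v_t))&\text{if $t$ is light}.\end{cases}
\]
The process starts from the fixed point $w_0$, even when $t_0>0$. Let $S'=(z_1',\ldots,z_n')$ be an independent copy of $S$. We write $v_t^i$ for the same process, with the same batches, after $z_i$ is replaced by $z_i'$, and $v_t^{ij}$ when both $z_i$ and $z_j$ are replaced.

Three observations will be used repeatedly. First, $\B_t$ is independent of $S$, $S'$ and the earlier batches, which together determine all our processes at time $t$. Second, the joint law of the data and batches is unchanged if we swap $z_i$ with $z_i'$, which swaps $v_t$ with $v_t^i$. It is also unchanged if we relabel the indices. In particular, the following quantities do not depend on $i$:
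\begin{align*}
\nu_t^2&=E\|\nabla f(v_t^i;z_i)-\nabla F(w^*)\|^2,& s_t^2&=E\|v_t-v_t^i\|^2,\\
\kappa_t^2&=E\|\delta_{t,i}\|^2,& \beta_t^2&=L\,EQ_F(v_t,v_t^i),
\end{align*}
where $\delta_{t,i}=\nabla f(v_t^i;z_i')-\nabla f(v_t^i;z_i)$.

Third, the auxiliary process leaves half of the data untouched. Indeed, $\sum_{t\text{ heavy}}b_t\le n/2$, so the set $J$ of indices appearing in no heavy batch has $|J|\ge n/2$. For $j\in J$ we have $v_t^j=v_t$. Conditionally on all the batches, the points $(z_j)_{j\in J}$ are i.i.d.\ from $\D$ and independent of $(v_t,v_t^i)$. Together with Eq.~\eqref{eq:half}, this gives
\begin{equation}\label{eq:holdout}
EQ_F(v_t,u)=EQ_J(v_t,u)\le2EQ_S(v_t,u)\qquad\text{for }u=w^*\text{ and for }u=v_t^i .
\end{equation}

Our next lemma bounds the gradient noise seen by the auxiliary process, and its sensitivity to a single data point.

\begin{lemma}\label{lem:stab}
We have
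\begin{equation}\label{eq:noise}
\sum_t\alpha_t\nu_t^2+\sum_{t\text{ heavy}}\alpha_t\kappa_t^2\lesssim V
\end{equation}
and
\begin{equation}\label{eq:stab}
L\max_ts_t^2+\sum_t\alpha_t\beta_t^2\lesssim V/n .
\end{equation}
\end{lemma}

\begin{proof}
Let $r_t^2=E\|v_t-w^*\|^2$, and recall that $w^*=P_\W(w^*-\alpha_t\nabla F(w^*))$ by optimality. At a heavy time, apply Eq.~\eqref{eq:diss} to the pair $(v_t,w^*)$ with $h=h_t$ and $e=\nabla F(w^*)-\nabla h_t(w^*)$. By convexity of the squared norm, $E\|e\|^2\le(\sigma^*)^2$. The average of $e$ over $\B_t$ is $\nabla\Gamma(w^*)$, whose second moment is at most $(\sigma^*)^2/n$. Therefore
\[
r_{t+1}^2+\frac{\alpha_t}2EQ_S(v_t,w^*)\le r_t^2+2\alpha_t\frac{\sigma^*}{\sqrt n}r_t+3\alpha_t^2(\sigma^*)^2 .
\]
At a light time, the choice $h=F$, $e=0$ gives $r_{t+1}^2+\frac{\alpha_t}2EQ_F(v_t,w^*)\le r_t^2$. Lemma~\ref{lem:rec} and Eq.~\eqref{eq:holdout} now yield
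\[
\sum_t\alpha_tEQ_F(v_t,w^*)+\sum_{t\text{ heavy}}\alpha_tEQ_S(v_t,w^*)
\lesssim R^2+\frac{A^2(\sigma^*)^2}n+\frac{A(\sigma^*)^2}L\lesssim\frac VL,
\]
where the last step uses $A\le2n/L$. Since $v_t^i$ is independent of $z_i$ and distributed as $v_t$, Eq.~\eqref{eq:coco} gives $\nu_t^2\le2(\sigma^*)^2+2L\,EQ_F(v_t,w^*)$. Swapping $z_i$ with $z_i'$ and then averaging over $i$, we similarly get
\[
\kappa_t^2\le2\nu_t^2+2E\|\nabla f(v_t;z_i)-\nabla F(w^*)\|^2\le2\nu_t^2+4(\sigma^*)^2+4L\,EQ_S(v_t,w^*).
\]
This proves Eq.~\eqref{eq:noise}.

Next apply Eq.~\eqref{eq:diss} to the pair $(v_t,v_t^i)$. At a heavy time we have $h=h_t$ and $e=p_{t,i}\delta_{t,i}$. By Eq.~\eqref{eq:holdout}, $EQ_S(v_t,v_t^i)\ge\beta_t^2/(2L)$, so
\[
s_{t+1}^2+\frac{\alpha_t\beta_t^2}{4L}\le s_t^2+2\alpha_t\frac{\kappa_t}ns_t+\frac{3\alpha_t^2\kappa_t^2}n .
\]
At a light time we have $h=F$ and $e=0$, and the same inequality holds without its last two terms. As $s_{t_0}=0$, Lemma~\ref{lem:rec} and Eq.~\eqref{eq:noise} give
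\[
\max_ts_t^2+\frac1L\sum_t\alpha_t\beta_t^2\lesssim\frac{AV}{n^2}+\frac V{Ln}\lesssim\frac V{Ln}.\qedhere
\]
\end{proof}

We now show that the sample estimates the true gradient along the auxiliary process with an error that does not depend on the dimension. The argument is a leave-two-out computation of a second moment, of the kind used for stable algorithms by \citet{bkz} and for their gradients by \citet{lei}. Set
\[
c_{t,i}=\nabla f(v_t^i;z_i)-\nabla F(v_t),\qquad\bar c_t=\frac1n\sum_ic_{t,i},\qquad\mu_t^2=E\|\bar c_t\|^2 .
\]

\begin{lemma}\label{lem:grad}
We have $\sum_t\alpha_tE\|c_{t,i}\|^2\lesssim V$ and $\sum_t\alpha_t\mu_t^2\lesssim V/n$.
\end{lemma}

\begin{proof}
Fix $t$, and for $i\ne j$ let
\[
\xi_i=\nabla f(v_t^i;z_i)-\nabla F(v_t^i),\qquad\xi_i^j=\nabla f(v_t^{ij};z_i)-\nabla F(v_t^{ij}).
\]
Both vectors have mean zero when we integrate over $z_i$ alone, and $\xi_i^j$ does not depend on $z_j$. Consequently $E\ip{\xi_i^j}{\xi_j}=E\ip{\xi_i}{\xi_j^i}=E\ip{\xi_i^j}{\xi_j^i}=0$, and
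\[
E\ip{\xi_i}{\xi_j}=E\ip{\xi_i-\xi_i^j}{\xi_j-\xi_j^i}.
\]
The pair $(v_t^i,v_t^{ij})$ is independent of $z_i$ and is distributed as $(v_t,v_t^j)$. Bounding a variance by a second moment and using Eq.~\eqref{eq:coco}, we obtain
\[
E\|\xi_i-\xi_i^j\|^2\le E\|\nabla f(v_t^i;z_i)-\nabla f(v_t^{ij};z_i)\|^2\le L\,EQ_F(v_t^i,v_t^{ij})=\beta_t^2 .
\]
Thus $E\ip{\xi_i}{\xi_j}\le\beta_t^2$. Also $E\|\xi_i\|^2\le\nu_t^2$, so $E\|\frac1n\sum_i\xi_i\|^2\le\nu_t^2/n+\beta_t^2$.

Finally, $c_{t,i}-\xi_i=\nabla F(v_t^i)-\nabla F(v_t)$ has second moment at most $\beta_t^2$ by Eq.~\eqref{eq:coco}. Hence
\[
E\|c_{t,i}\|^2\le2\nu_t^2+2\beta_t^2,\qquad\mu_t^2\le2\nu_t^2/n+4\beta_t^2,
\]
and both claims follow from Lemma~\ref{lem:stab}.
\end{proof}

The next lemma couples the auxiliary process to SGD. It makes no use of how $w_{t_0}$ depends on the sample, which is what allows the earlier part of the run to be arbitrarily long. Let $\rho_t^2=E\|w_t-v_t\|^2$.

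\begin{lemma}\label{lem:couple}
We have $\max_t\rho_t^2+\sum_t\alpha_tEQ_J(w_t,v_t)\lesssim\rho_{t_0}^2+AV/n$.
\end{lemma}

\begin{proof}
At a heavy time both processes take a step on $h_t$. Eqs.~\eqref{eq:diss} and \eqref{eq:half} give
\[
\rho_{t+1}^2+\frac{\alpha_t}4EQ_J(w_t,v_t)\le\rho_t^2 .
\]
Now let $t$ be light. Put $a_i=\nabla f(w_t;z_i)-\nabla f(v_t^i;z_i)$ and $q_i=\ip{a_i}{w_t-v_t^i}$. The two update directions differ by $\nabla h_t(w_t)-\nabla F(v_t)=\sum_ip_{t,i}(a_i+c_{t,i})$, so
\begin{align*}
\|w_{t+1}-v_{t+1}\|^2\le{}&\|w_t-v_t\|^2-2\alpha_t\sum_ip_{t,i}\ip{a_i+c_{t,i}}{w_t-v_t}\\
&+\frac32\alpha_t^2\sum_ip_{t,i}\|a_i\|^2+3\alpha_t^2\Big\|\sum_ip_{t,i}c_{t,i}\Big\|^2 .
\end{align*}
By Eq.~\eqref{eq:coco}, $\|a_i\|^2\le Lq_i$. Hence $\alpha_t^2\|a_i\|^2\le\alpha_tq_i$, and
\[
\ip{a_i}{w_t-v_t}\ge q_i-\sqrt{Lq_i}\,\|v_t^i-v_t\|\ge\frac78q_i-2L\|v_t^i-v_t\|^2 .
\]
We substitute these bounds, average over $\B_t$ using Eq.~\eqref{eq:batchvar}, and take expectations:
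\[
\rho_{t+1}^2+\frac{\alpha_t}{4n}\sum_iEq_i\le\rho_t^2+2\alpha_t\mu_t\rho_t+4\alpha_tLs_t^2+3\alpha_t^2\mu_t^2+\frac{3\alpha_t^2}{b_t}E\|c_{t,1}\|^2 .
\]
All the $q_i$ are nonnegative and $v_t^j=v_t$ for $j\in J$, so $\frac1n\sum_iq_i\ge\frac12Q_J(w_t,v_t)$. Moreover $\alpha_t\le A$, and $\alpha_t/b_t<2A/n$ because $t$ is light. By Lemmas~\ref{lem:stab} and \ref{lem:grad}, the last three terms therefore sum to $O(AV/n)$ over the light times. Since also $A\sum_t\alpha_t\mu_t^2\lesssim AV/n$, Lemma~\ref{lem:rec} completes the proof.
\end{proof}

These estimates control the generalization error within the window.

\begin{proposition}\label{prop:window}
For every window $I$ with $A\le2n/L$,
\[
\sum_{t\in I}\alpha_t[E\,\Gamma(w_t)]_+\lesssim E\|w_{t_0}-w_0\|^2+A\Big(\frac{A(\sigma^*)^2}n+\frac{LR^2d}n\Big).
\]
\end{proposition}

\begin{proof}
Convexity gives
\begin{align*}
F(w_t)&\le F(v_t)+\ip{\nabla F(v_t)}{w_t-v_t}+Q_F(w_t,v_t),\\
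f(w_t;z_i)&\ge f(v_t^i;z_i)+\ip{\nabla f(v_t^i;z_i)}{w_t-v_t}-\ip{\nabla f(v_t^i;z_i)}{v_t^i-v_t}.
\end{align*}
We average the second inequality over $i$ and subtract it from the first. As $Ef(v_t^i;z_i)=EF(v_t)$ and $Ev_t^i=Ev_t$, we obtain
\begin{equation}\label{eq:three}
[E\,\Gamma(w_t)]_+\le\mu_t\rho_t+E\big[Y_{t,i}\|v_t^i-v_t\|\big]+EQ_F(w_t,v_t),
\end{equation}
where $Y_{t,i}=\|\nabla f(v_t^i;z_i)-\nabla F(w^*)\|$. We bound the weighted sum of each term.

For the first term, Cauchy--Schwarz and Lemmas~\ref{lem:grad} and \ref{lem:couple} give
\[
\sum_t\alpha_t\mu_t\rho_t\le\frac12\max_t\rho_t^2+\frac A2\sum_t\alpha_t\mu_t^2\lesssim\rho_{t_0}^2+\frac{AV}n .
\]

For the second term, Eq.~\eqref{eq:nonexp} gives $\|v_t^i-v_t\|\le\sum_k\alpha_kp_{k,i}\|\delta_{k,i}\|$, where the sum is over heavy $k<t$. By independence of $\B_k$ from the past, $E[p_{k,i}\|\delta_{k,i}\|^2]=\kappa_k^2/n$. We claim that $E[p_{k,i}Y_{t,i}^2]=\nu_t^2/n$, although $Y_{t,i}$ depends on $\B_k$. To see this, let $\chi(v)=E_z\|\nabla f(v;z)-\nabla F(w^*)\|^2$. Swapping $z_i$ with $z_i'$ and integrating over $z_i'$ shows that
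\[
E[p_{k,i}Y_{t,i}^2]=E[p_{k,i}\,\chi(v_t)].
\]
The right-hand side is the same for all $i$, and its sum over $i$ is $E\chi(v_t)=\nu_t^2$. This proves the claim. Cauchy--Schwarz now gives $E[p_{k,i}Y_{t,i}\|\delta_{k,i}\|]\le\nu_t\kappa_k/n$. Using Cauchy--Schwarz once more, with Eq.~\eqref{eq:noise}, we conclude that
\[
\sum_t\alpha_tE\big[Y_{t,i}\|v_t^i-v_t\|\big]\le\frac1n\Big(\sum_t\alpha_t\nu_t\Big)\Big(\sum_{k\text{ heavy}}\alpha_k\kappa_k\Big)\lesssim\frac{AV}n .
\]

For the third term, condition on the batches. This fixes $J$ and does not change the law of $S$, so Lemma~\ref{lem:conc}(ii) gives $EQ_F(w_t,v_t)\le2EQ_J(w_t,v_t)+O(LR^2d/n)$. By Lemma~\ref{lem:couple},
\[
\sum_t\alpha_tEQ_F(w_t,v_t)\lesssim\rho_{t_0}^2+\frac{AV}n+\frac{ALR^2d}n .
\]
Adding the three bounds and recalling that $V=LR^2+A(\sigma^*)^2$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
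(a) Let $\zeta=\nabla\Gamma(w^*)$. Then $E\|\zeta\|\le\sigma^*/\sqrt n$ and $E\,\Gamma(w^*)=0$. For every $w\in\W$,
\begin{equation}\label{eq:split}
\Gamma(w)-\Gamma(w^*)=\ip\zeta{w-w^*}+D_F(w)-D_S(w).
\end{equation}
Write $\mathcal E(w)=F(w)-F(w^*)$ and $\mathcal E_S(w)=\ell_S(w)-\min_\W\ell_S$. Optimality of $w^*$ gives $D_F(w)\le\mathcal E(w)$, so Lemma~\ref{lem:conc}(i) implies
\begin{equation}\label{eq:gapE}
|\Gamma(w)-\Gamma(w^*)|\le2R\|\zeta\|+\sqrt{\Delta\mathcal E(w)}+\Delta .
\end{equation}
Since $\mathcal E(w)\le\mathcal E_S(w)+\Gamma(w)-\Gamma(w^*)$ and $\sqrt{\Delta\mathcal E(w)}\le(\Delta+\mathcal E(w))/2$, we get
\[
\mathcal E(w)\le2\mathcal E_S(w)+4R\|\zeta\|+3\Delta .
\]
Substituting this into Eq.~\eqref{eq:gapE} yields
\[
|\Gamma(w)-\Gamma(w^*)|\lesssim R\|\zeta\|+\Delta+\sqrt{\Delta\mathcal E_S(w)} .
\]
The last two inequalities hold simultaneously for all $w$. We evaluate them at $\widehat w_T$, take expectations, and use $E\sqrt{\Delta\mathcal E_S(\widehat w_T)}\le\sqrt{E\Delta\cdot\eopt(T,n)}$.

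(b) Eq.~\eqref{eq:split} and $D_F\le2LR^2$ give $E\,\Gamma(w_t)\le2\sigma^*R/\sqrt n+2LR^2$ for all $t$. This settles the case $\estat\ge LR^2$. In the remaining case $d<n$, and $\tau=R^2/\estat$ satisfies $1/L<\tau\le n/L$.

Cut $\{0,\ldots,T\}$ into consecutive windows, closing each one as soon as its step-sizes add up to at least $\tau$; the last window may be shorter. Every window has $A\le2\tau\le2n/L$, and therefore
\[
\frac{A(\sigma^*)^2}n\le\frac{2(\sigma^*R/\sqrt n)^2}{\estat}\le2\estat .
\]
By Proposition~\ref{prop:window}, the window contributes $O(E\|w_{t_0}-w_0\|^2+A\estat)$ to the numerator of $\etraj$. The first term is zero for the first window. For each of the others it is at most $4R^2=4\tau\estat$, and there are at most $\frac1\tau\sum_{t=0}^T\alpha_t$ of these. Summing over the windows proves Eq.~\eqref{eq:mainb}.
\end{proof}

\section{Concentration of Bregman divergences}\label{sec:conc}

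It remains to prove Lemma~\ref{lem:conc}. A union bound over one fine grid, as in \citet{zyj} and \citet{cly}, would lose a logarithm. We first give a chaining bound that avoids this loss, and then apply it to $D$ and $Q$.

\subsection{Chaining for Nonnegative Functions}

Chaining with Bernstein's inequality is classical, as is the derivation of fast rates from variances that are controlled by means \citep[see, e.g.,][]{bbm}. In the version below, each cell of a grid is represented by its point of smallest expected value, so that all levels of the expected value are handled at once.

\begin{theorem}\label{thm:chain}
Let $\Theta$ be a compact subset of a ball of radius $\rho$ in a $p$-dimensional normed space. Suppose that $g(\theta;z)\in[0,M]$ is $(M/\rho)$-Lipschitz in $\theta$ for every $z$. Let $G(\theta)=E_zg(\theta;z)$, and let $G_m(\theta)$ be the average of $g(\theta;\cdot)$ over $m$ i.i.d.\ points. Then there is a random variable $\Delta\ge0$ with $E\Delta\lesssim M\min\{p/m,1\}$ such that, for all $\theta\in\Theta$,
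\[
|G(\theta)-G_m(\theta)|\le\sqrt{\Delta G(\theta)}+\Delta\qquad\text{and}\qquad G(\theta)\le2G_m(\theta)+3\Delta .
\]
\end{theorem}

\begin{proof}
Let $\Delta$ be the smallest nonnegative number for which the first inequality holds on $\Theta$. It is measurable by continuity in $\theta$, and $\Delta\le M$. The second inequality follows from the first because $\sqrt{\Delta G}\le(\Delta+G)/2$. We must show that $E\Delta\lesssim Mp/m$.

For each $k\ge0$, the usual volume argument covers $\Theta$ by at most $(1+2^{k+1})^p\le2^{(k+2)p}$ closed balls of radius $2^{-k}\rho$. Assign each $\theta$ to one ball containing it, and let $\pi_k(\theta)$ be a fixed minimizer of $G$ over the intersection of that ball with $\Theta$. Then
\[
\|\pi_k(\theta)-\theta\|\le2^{1-k}\rho,\qquad G(\pi_k(\theta))\le G(\theta).
\]
Define $\phi_{0,\theta}=g(\pi_0(\theta);\cdot)$ and $\phi_{k,\theta}=g(\pi_k(\theta);\cdot)-g(\pi_{k-1}(\theta);\cdot)$ for $k\ge1$. The series $\sum_k\phi_{k,\theta}$ converges uniformly to $g(\theta;\cdot)$, and $|\phi_{k,\theta}|\le M_k:=6M2^{-k}$. Since $g$ is nonnegative,
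\[
E\phi_{k,\theta}^2\le M_kE|\phi_{k,\theta}|\le2M_kG(\theta).
\]
By Bernstein's inequality, the empirical mean of a function $\phi$ with $|\phi|\le M_k$ is within $\sqrt{2yE\phi^2/m}+2M_ky/m$ of its expectation with probability at least $1-2e^{-y}$. There are at most $2^{(2k+4)p}$ distinct functions at level $k$. Fix $x\ge0$ and use $y=y_k:=x+(3k+6)p$ for each of them. The total probability of failure is at most $2e^{-x}\sum_{k\ge0}e^{-(k+2)p}\le e^{-x}$. Outside this event, for all $\theta$,
\[
|G(\theta)-G_m(\theta)|\le\sum_{k\ge0}\Big(\sqrt{\frac{4M_ky_kG(\theta)}m}+\frac{2M_ky_k}m\Big)
\lesssim\sqrt{\frac{M(p+x)G(\theta)}m}+\frac{M(p+x)}m .
\]
Thus $P(\Delta>CM(p+x)/m)\le e^{-x}$ for an absolute constant $C$. Integrating over $x$ finishes the proof.
\end{proof}

\subsection{Application to Bregman Divergences}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For (i), take $\Theta=\W$ and $g(w;z)=D_{f(\cdot;z)}(w)$. This function has values in $[0,2LR^2]$, and its gradient $\nabla f(w;z)-\nabla f(w^*;z)$ has norm at most $2LR$. Theorem~\ref{thm:chain} applies with $p=d$, $\rho=R$, $M=2LR^2$ and $m=n$.

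For (ii), take $\Theta=\W\times\W$ with the norm $\|u\|+\|v\|$, and $g(u,v;z)=Q_{f(\cdot;z)}(u,v)$. This function has values in $[0,4LR^2]$ and is $4LR$-Lipschitz. The second inequality of Theorem~\ref{thm:chain} applies with $p=2d$, $\rho=2R$, $M=8LR^2$ and $m=|J|$.
\end{proof}

\begin{remark}
The same argument removes the logarithm from the non-smooth result of \citet{cly}. Let $\W$ be the Euclidean unit ball, let $\D$ have finite support, and let the losses be convex and $1$-Lipschitz. Their stochastic first-order condition provides subgradients $g_z$ of $f(\cdot;z)$ at $w^*$ with $\|g_z\|\le1$ and $\ip{Eg_z}{w-w^*}\ge0$ on $\W$. With $g_z$ in place of $\nabla f(w^*;z)$, the divergence $D$ lies in $[0,4]$ and is $2$-Lipschitz. The proof of Theorem~\ref{thm:main}(a) then bounds the expected excess risk of every $\epsilon$-approximate empirical minimizer by $2\epsilon+O(d/n+1/\sqrt n)$. Hence $O(d/\epsilon+1/\epsilon^2)$ samples suffice for excess risk $O(\epsilon)$.
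\end{remark}

\section{Inevitability of Each Term}\label{sec:lower}

We now show that $\estat$ cannot be lowered, that the square-root term of Eq.~\eqref{eq:maina} cannot be dropped, and that the time average in Eq.~\eqref{eq:mainb} cannot be replaced by a maximum.

\begin{proposition}\label{prop:lower}
For all $n,d\ge1$ and $L,R,\sigma^*>0$, there is a problem satisfying Assumption~\ref{ass} with the following property. For every starting point, all batch sizes, and all step-sizes satisfying Eq.~\eqref{eq:steps}, the iteration \eqref{eq:batch} has
\[
\liminf_{T\to\infty}\egen(T,n)\gtrsim\estat\qquad\text{and}\qquad\liminf_{T\to\infty}\etraj(T,n)\gtrsim\estat .
\]
\end{proposition}

\begin{proposition}\label{prop:avg}
There is an absolute constant $L$ such that, whenever $8\le d\le n$ and $d/n\le\eta\le1$, there is a problem satisfying Assumption~\ref{ass} with $R=\sqrt2$ and $\sigma^*\lesssim\sqrt\eta$, and a starting point, for which the iteration \eqref{eq:batch} with $b_t=1$ behaves as follows.

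\noindent(a) If $\alpha_t=1/L$ for all $t$, then $\eopt(T,n)\lesssim\eta$ for all $T$, and
\[
\liminf_{T\to\infty}\egen(T,n)\gtrsim\sqrt{\eta d/n}.
\]
(b) If $\eta=1$, there are arbitrarily large $T$ such that the step-sizes $\alpha_t=1/L$ for $t<T$ and $\alpha_T=1/(2L+2)$ give $E\,\Gamma(w_{T+1})\gtrsim\sqrt{d/n}$.
\end{proposition}

In Proposition~\ref{prop:avg} we have $\estat\lesssim\sqrt{\eta/n}+d/n$, which is much smaller than $\sqrt{\eta d/n}$ when $1\ll d\ll\eta n$. In view of Theorem~\ref{thm:main}(b), the running average then has a much larger generalization error than a typical iterate of the same run.

Both constructions use a smooth version of the code-based losses of \citet{feldman}. As in \citet{burla}, a linear term records the sample and leads the algorithm to a bad codeword. Because we are free to choose $\W$, we can take it to be a polytope, and this replaces their non-smooth link function. Superscripts denote coordinates in this section.

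\begin{lemma}\label{lem:code}
Let $k,q\ge1$, with $k=1$ or $q\ge7k$. There are unit vectors $u_\theta\in\R^q$, indexed by $\theta\in\{\pm1\}^k$, with convex hull $\X$, and convex $512$-smooth functions $H_{j,s}:\X\to[0,1]$ for $j\le k$ and $s=\pm1$, such that:

\noindent(i) $H_{j,s}(u_\theta)$ equals $1$ if $\theta^j\ne s$ and equals $0$ otherwise;

\noindent(ii) at some point of $\X$, all the $H_{j,s}$ and their gradients vanish;

\noindent(iii) if $a_1,\ldots,a_k$ are nonzero and $\theta^j={\rm sign}(a_j)$, there is $c>0$ such that $\sum_ja_j(u_\theta^j-x^j)\ge c\|u_\theta-x\|$ for all $x\in\X$.
\end{lemma}

\begin{proof}
If $k=1$, take $u_\theta=(\theta,0,\ldots,0)$. Otherwise, Hoeffding's inequality shows that at most a fraction $e^{-3k/4}<2^{-k}$ of $\{\pm1\}^{6k}$ has inner product above $3k$ with a given sign vector. We can therefore greedily choose $2^k$ vectors $c_\theta\in\{\pm1\}^{6k}$ with pairwise inner products at most $3k$, and set $u_\theta=(\theta/\sqrt{2k},\,c_\theta/\sqrt{12k},\,0,\ldots,0)$. In both cases $\ip{u_\theta}{u_{\theta'}}\le3/4$ for $\theta\ne\theta'$. Define
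\[
H_{j,s}(x)=\sum_{\theta:\ \theta^j\ne s}\big[16\ip{u_\theta}x-15\big]_+^2 .
\]
Since $\|u_\theta+u_{\theta'}\|\le\sqrt{7/2}<15/8$, at most one term is nonzero at any point of the unit ball. This gives the range, the smoothness constant and (i). The midpoint of two distinct vertices has inner product at most $7/8$ with every $u_\theta$, which gives (ii). In (iii), the left-hand side is positive at every vertex other than $u_\theta$. The inequality thus holds at all vertices for some $c>0$, and it extends to $\X$ by convexity of the norm.
\end{proof}

We will also use the basic estimate for PSGD \citep{njls}: if the stochastic gradients on a given sample have norm at most $B$, then
\begin{equation}\label{eq:basic}
\sum_{t=0}^T\alpha_tE\big[\ell_S(w_t)-\min_\W\ell_S\ \big|\ S\big]\le2R^2+\frac{B^2}2\sum_{t=0}^T\alpha_t^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
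Suppose first that $\ell_S$ almost surely has a unique minimizer $w_S^*$. For each such $S$, Eqs.~\eqref{eq:steps} and \eqref{eq:basic} and compactness imply that the $\alpha_t$-weighted average of $E[\|w_t-w_S^*\|\mid S]$ tends to zero. Since $\|w_{t+1}-w_t\|\le\alpha_tB$, the same is true of $E[\|\widehat w_T-w_S^*\|\mid S]$. By dominated convergence, both lower limits in the statement are at least $E\,\Gamma(w_S^*)$. It is therefore enough to give one problem with a unique minimizer for each term of $\estat$, and to select the one corresponding to the larger term.

For the first term, let $\W$ be the segment $[-R,R]$ on the first axis, and let $f(w;z)=\sigma^*zw^1$ with $z$ standard Gaussian. The minimizer is almost surely unique, and $E\,\Gamma(w_S^*)=\sigma^*R\sqrt{2/(\pi n)}$.

For the second term, rescaling $w$ and $f$ reduces us to $R=1$ and $L=512$, with an arbitrary $\sigma^*>0$. Apply Lemma~\ref{lem:code} with $q=d$ and $k=\min\{n,\max\{1,\lfloor d/7\rfloor\}\}$, and take $\W=\X$. Let $z$ equal each of $1,\ldots,k$ with probability $1/(2n)$, and equal $0$ otherwise. Define
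\[
f(x;0)=\frac{\sigma^*}{2n}\sum_{l=1}^kx^l,\qquad f(x;j)=f(x;0)+H_{j,1}(x)-\sigma^*x^j\quad(1\le j\le k).
\]
Then $F=\frac1{2n}\sum_jH_{j,1}$. The point in Lemma~\ref{lem:code}(ii) minimizes $F$, and the variance of the gradient there is at most $(\sigma^*)^2$. If $j$ appears $N_j$ times in $S$, then
\[
\ell_S(x)=\frac1n\sum_{j=1}^kN_jH_{j,1}(x)-\frac{\sigma^*}n\sum_{j=1}^k\Big(N_j-\frac12\Big)x^j .
\]
Let $\theta^j={\rm sign}(N_j-1/2)$. The linear part has $u_\theta$ as its unique minimizer and is negative there, while the first sum is nonnegative and vanishes at $u_\theta$. Hence $w_S^*=u_\theta$ is unique, and
\[
E\,\Gamma(w_S^*)\ge EF(u_\theta)=\frac k{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac k{4n}\gtrsim\min\Big\{\frac dn,1\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
We add a coordinate that SGD moves back and forth between $-1$ and $1$, and arrange for overfitting to be visible only between these two values. Apply Lemma~\ref{lem:code} with $q=d-1$ and $k=\lfloor(d-1)/7\rfloor\ge d/14$, and let $\W=\X\times[-1,1]$. Set
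\[
\psi_{j,s}(x,y)=y^2+\frac12\big[H_{j,s}(x)-y^2\big]_+^2 .
\]
The map $(a,b)\mapsto b+\frac12[a-b]_+^2$ is convex and nondecreasing in each argument on $[0,1]^2$, so $\psi_{j,s}$ is convex. As $\|\nabla H_{j,s}\|\le32$, it is also $L$-smooth for an absolute constant $L\ge2$.

With probability $1-\eta$, the data point is \emph{null} and its loss is zero. Otherwise $z=(j,s,r)$ is uniform on $\{1,\ldots,k\}\times\{\pm1\}^2$, and
\[
f(x,y;z)=\psi_{j,s}(x,y)-2Lry-\gamma\Big(sx^j+\frac1{2n}\sum_{l=1}^kx^l\Big),
\]
where $\gamma\in(0,1]$ will be chosen small. Non-null losses and their gradients are bounded by an absolute constant, so $(\sigma^*)^2\lesssim\eta$ and $\eopt\lesssim\eta$. We start from any $x_0\in\X$ and from $y_0=1$.

Let $m$ be the number of non-null points in $S$, and let $\bar r$ be the mean of their signs $r$, with $\bar r=1$ if $m=0$. Let $Z_j$ be the sum of the signs $s$ over the points with first entry $j$, and let $Z=\sum_j|Z_j|$.

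We first describe the dynamics with step-size $1/L$. When $y=\pm1$ we have $\nabla\psi_{j,s}=(0,2y)$. A step on a non-null point thus sends $y$ to the projection of $(1-2/L)y+2r$ onto $[-1,1]$, which is $r$. So $y_t$ always equals $\pm1$, and $\widehat y_T\to\bar r$ almost surely by the ergodic theorem for finite Markov chains.

Meanwhile $x_t$ performs PSGD on the linear function $-\frac\gamma n\sum_j(Z_j+\frac m{2n})x^j$, with stochastic gradients of norm at most $2\gamma$. If $m\ge1$, the numbers $Z_j+\frac m{2n}$ are nonzero, and their signs $\theta^j$ satisfy $\theta^jZ_j=|Z_j|$. There are finitely many possible samples, so Eq.~\eqref{eq:basic} and Lemma~\ref{lem:code}(iii) give
\begin{equation}\label{eq:xclose}
\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^TE\big[\|x_t-u_\theta\|\,\mathbf 1_{m\ge1}\big]\le C_{n,d}\,\gamma,
\end{equation}
where $C_{n,d}$ does not depend on $\gamma$.

We next compute the gap. With $\phi(y)=(1-y^2)^2/4$, we have $\psi_{j,s}(u_\theta,y)=y^2+\phi(y)(1-s\theta^j)$. Up to an error $O(\gamma)$, the gap at $(u_\theta,y)$ is therefore
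\[
\Gamma_0(y)=\Big(\eta-\frac mn\Big)\big(y^2+\phi(y)\big)+\frac{2Lm}n\bar ry+\frac{\phi(y)Z}n .
\]
If $m=0$, the iterates stay at $(x_0,1)$ and their gap is $\Gamma_0(1)+O(\gamma)$. The function $\Gamma$ is Lipschitz with an absolute constant, so Eq.~\eqref{eq:xclose} gives $\liminf_T\egen(T,n)\ge E\,\Gamma_0(\bar r)-C_{n,d}'\gamma$. Because $Em=\eta n$ and $0\le y^2+\phi(y)-1/4\le y^2$, the first two terms of $\Gamma_0(\bar r)$ have a nonnegative total expectation. Hence
\[
E\,\Gamma_0(\bar r)\ge\frac1nE[\phi(\bar r)Z].
\]
By Chebyshev's inequality and $\eta n\ge8$, we have $m\ge\eta n/2$ with probability at least $1/2$. Condition on such a value of $m$; it satisfies $m\ge\max\{4,k\}$. Then $\bar r$ and $Z$ are independent, and Jensen's inequality gives $E[\phi(\bar r)\mid m]\ge(1-1/m)^2/4\ge1/8$. Moreover,
\[
E[Z_j^2\mid m]=\frac mk,\qquad E[Z_j^4\mid m]\le\frac mk+\frac{3m^2}{k^2}\le\frac{4m^2}{k^2}.
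\]
H\"older's inequality, in the form $E|X|\ge(EX^2)^{3/2}/(EX^4)^{1/2}$, yields $E[Z\mid m]\ge\sqrt{mk}/2$. Thus $E\,\Gamma_0(\bar r)\gtrsim\sqrt{\eta d/n}$, and (a) follows for small enough $\gamma$.

For (b) we have $m=n$. By Eq.~\eqref{eq:xclose}, there are arbitrarily large $T\ge1$ with $E\|x_T-u_\theta\|\le2C_{n,d}\gamma$, and one further step moves $x$ by $O(\gamma)$. Let $r'$ and $r$ be the signs drawn at times $T-1$ and $T$. With $\alpha_T=1/(2L+2)$, the coordinate $y_{T+1}$ is the projection of $\frac L{L+1}(r'+r)$ onto $[-1,1]$, namely $(r'+r)/2$. Given $S$, the two signs are independent with mean $\bar r$, so $E[y_{T+1}\mid S]=\bar r$ and $E[\phi(y_{T+1})\mid S]=(1-\bar r^2)/8$. Consequently
\[
E\,\Gamma_0(y_{T+1})\ge\frac{1-1/n}{8n}\,EZ\gtrsim\sqrt{d/n},
\]
and (b) also follows for small enough $\gamma$.
\end{proof}

\section{Conclusion}

On a compact domain, smooth convex SGD needs neither early stopping nor convergence in order to generalize. Along its trajectory the generalization error is at most of order $\sigma^*R/\sqrt n+LR^2\min\{d/n,1\}$, and this order is attained. The running average obeys the same bound when the optimization error is small, but can otherwise be as bad as $\sqrt{d/n}$.

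Our example of a bad last iterate uses a sudden drop in the step-size. We do not know whether Eq.~\eqref{eq:mainb} holds at every individual time when the step-size is constant. It would also be interesting to extend it to random reshuffling, where successive batches are not independent.

\end{document}
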